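# Sharp Expressivity Bounds for Forward–Backward and Hourglass Persistence on Graphs, Simplices, and Cells

Claude

*Autonomous unpublished manuscript*

## Abstract

Persistent homology (PH) gives graph neural networks access to global structure that message passing misses. Ji, Roy and Garg recently proved that forward–backward (FB) persistence, which builds a graph and then contracts it, is strictly more expressive than one forward and one backward pass combined. We determine how far this separation extends. On connected graphs with $n$ filtration values, exactly $n$ one-way passes are needed to recover one FB diagram, even if their orders can be chosen freely. On two-dimensional complexes, no collection of passes suffices. There, FB-persistence separates complexes with $O(k)$ vertices that agree under every pass and under the $k$-dimensional Weisfeiler–Leman test. We also characterize the information in hourglass persistence on graphs under every budget on the uncontracted part. In all dimensions, three rounds of inclusion and contraction exhaust its power, and in dimension two all three are needed. Finally, we prove an optimal stability bound in function time and give a near-linear algorithm for graphs.

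## 1 Introduction

Message-passing graph neural networks (GNNs) cannot separate graphs that the first Weisfeiler–Leman (WL) test confuses (Xu et al., 2019; Morris et al., 2019). A common remedy is to supply them with persistence diagrams, which record when components and cycles appear and disappear along a filtration (Horn et al., 2022; Immonen et al., 2023).

Ji, Roy and Garg (2026), henceforth JRG, added contractions to this toolkit. They cut a filtered graph into pieces, one for each filtration value. *Forward–backward (FB) persistence* includes the pieces in order and then contracts them in reverse. *Hourglass persistence* allows any interleaving of the two operations. Their Theorem 1 states that FB-persistence recovers forward PH and backward PH, and separates a pair of graphs on which both fail.

However, this compares FB-persistence with only two one-way passes, out of the $2\cdot n!$ that $n$ pieces admit. It leaves open whether a few more passes, or a higher WL test, would do just as well. JRG also pose two problems: to prove stability of hourglass persistence in function time, and to understand the information lost by contracting early to keep the complex small.

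In this work, we first make the separation sharp. On connected graphs, FB-persistence adds exactly $\binom{n-1}{2}$ numbers to forward and backward PH, and exactly $n$ passes are needed to recover it. We then give a necessary and sufficient condition for hourglass persistence to separate two graphs under a size budget. This condition shows that on graphs all forward passes together determine every hourglass diagram, and so does 2-WL.

Both of these upper bounds fail in dimension two. There a single FB diagram with three pieces escapes all passes and a linear number of levels of the WL hierarchy simultaneously. Interleaving gives exactly two further strict gains. Finally, we prove the requested stability theorem and compute any hourglass diagram of a graph in near-linear time.

Our results relate to earlier work as follows.

1. Immonen et al. (2023) characterized the power of forward PH under color filtrations, and their result is the model for our Theorem 2. De Silva et al. (2011) showed that the absolute and relative barcodes of one filtration determine each other. Corollary 3 is a counterpart for arbitrary interleavings on graphs.
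2. Ballester and Rieck (2025) match $k$-WL with filtrations built from the $k$-WL colors. Yan et al. (2025) beat a fixed low level of the hierarchy with extended persistence of distance filtrations. In Theorem 4, the WL test is given the filtration as input and still fails. The proof adapts the parity construction of Cai, Fürer and Immerman (1992). That linear algebra over $\mathbb F_2$ escapes counting logic is known (Atserias et al., 2009). Our contribution is to hide the parity from every pass while exposing it to FB-persistence.
3. Another line of work enriches diagrams with spectra (Ji, Souza and Garg, 2025), messages (Franco et al., 2026), or links between bars (Dey et al., 2026). Our comparisons concern plain diagrams, as in JRG.

Table 1 lists the results. All proofs are in the Appendix.

| Question | JRG | This paper |
|---|---|---|
| FB against passes, on graphs | Two given passes do not suffice | Exactly $n$ are needed on connected graphs (§3) |
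| Hourglass under a size budget | Open | Exact characterization on graphs (§4) |
| FB on complexes | Defined | Escapes all passes and $k$-WL together (§5) |
| Value of interleaving | Hourglass exceeds FB | Strict up to three rounds, no gain beyond (§5) |
| Stability in function time | For $(f,g)$-FB | Optimal, for all schedules (§6) |
| Computation on graphs | Basis or matrix reduction | $O(N\log N)$ (§7) |

*Table 1: Summary of results.*

## 2 Background and Preliminaries

A **complex** is a finite regular cell complex or a finite graph, with loops and multiple edges allowed. Homology has coefficients in $\mathbb F_2$. We write $[i,j]=\{i,\dots,j\}$, which is empty if $i>j$, and $[n]=[1,n]$.

**Definition 1.** A **filtration function** on $X$ is a real function $f$ on its cells whose sublevel sets are subcomplexes. If its values are $a_1<\dots<a_n$, the **piece** $P_i$ is the smallest subcomplex containing the cells of value $a_i$. For $S\subseteq[n]$, put $X_S=\bigcup_{i\in S}P_i$.

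Pieces are the *intermediate complexes* of JRG. Until Section 6 we normalize $a_i=i$. In a **vertex-color filtration**, the values on vertices are their colors, and each cell takes the largest value of its vertices. The degree filtration is an example.

**Definition 2.** A **schedule** is an ordering of the symbols $i^+$ (include $P_i$) and $i^-$ (contract $P_i$), $i\in[n]$, in which each $i^+$ precedes $i^-$. After each prefix, the schedule is in a **state** $(S,T)$. Here $S$ is the set of indices included so far, and $T\subseteq S$ is the set contracted so far. The **diagram** of the schedule consists of the persistence diagrams, in all degrees, of the sequence of spaces $X_S/X_T$, where $X_S/\emptyset=X_S$.

These are JRG's hourglass diagrams, with births and deaths indexed by steps. A **round** is a maximal run of inclusions together with the run of contractions after it. One-round schedules give JRG's $(\sigma,\tau)$-FB persistence. **FB-persistence** is the diagram of $1^+\cdots n^+\,n^-\cdots1^-$.

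**Definition 3.** A **forward pass** includes all pieces in some order, starting from $\emptyset$. A **backward pass** contracts all pieces in some order, starting from $X$. The **initial segments** of a pass are the sets of its first $j$ indices, $0\le j\le n$. **Forward PH** and **backward PH** are the diagrams of the two halves of the FB schedule.

We compare inputs with the same number of pieces and apply the same schedule to both. A family of descriptors **determines** another if inputs that agree on the first agree on the second. It is **strictly more expressive** if, in addition, the converse fails.

Write $b_d(S,T)=\dim H_d(X_S,X_T)$ and $b_d(S)=b_d(S,\emptyset)$. For states with $S\subseteq S'$ and $T\subseteq T'$, write

$$r_d(S,T;S',T')=\operatorname{rank}\big(H_d(X_S/X_T)\to H_d(X_{S'}/X_{T'})\big).$$

A diagram and the ranks between its states determine each other. For $d\geq 1$ there is a natural isomorphism $H_d(X_S/X_T)\cong H_d(X_S,X_T)$, while $\dim H_0(X_S/X_T)=b_0(S,T)+\mathbf 1[T\ne\emptyset]$ (Hatcher, 2002, Proposition 2.22).

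We index the WL hierarchy so that 1-WL is color refinement. Two colored graphs then agree under **$k$-WL** if and only if they satisfy the same sentences of first-order logic with counting and $k+1$ variables (Cai et al., 1992).

## 3 Forward–Backward Persistence Against Many Passes

We begin with graphs. A cycle that is present once $P_j$ is included, and gone once $P_i$ is contracted, must use only edges with values in $[i,j]$. FB-persistence therefore counts cycles in every window of filtration values. A pass counts them only in its own initial segments, which form a chain.

> **Theorem 1.** Consider graphs with $n\ge2$ pieces.
>
> **(a)** On connected graphs, FB-persistence is equivalent to forward PH, backward PH, and the $\binom{n-1}{2}$ numbers $b_1([i,j])$ with $2\le i\le j\le n-1$. None of these numbers is determined by the rest of this data.
>
> **(b)** There are $n$ passes that determine FB-persistence on connected graphs, and $n+1$ passes that determine it on all graphs.
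>
> **(c)** No $n-1$ passes determine it. More precisely, there are connected simple graphs $G,G^1,\dots,G^n$ with vertex-color filtrations such that FB-persistence separates $G$ from every $G^i$, while a pass separates $G$ from $G^i$ only if it starts with $i$.
>
> **(d)** For $n\ge3$, no $n-2$ passes determine FB-persistence of the degree filtration on connected simple graphs with $n$ distinct degrees.

The separation in JRG's Theorem 1 is the case of two particular passes. By (c), fewer than $n$ passes fail even if they are chosen after looking at $G$.

## 4 Relationship to Hourglass Persistence and Size Control

At a state $(S,T)$, only the pieces indexed by $S\setminus T$ contribute uncontracted cells. We model size control by restricting this set.

**Definition 4.** A **budget** is a family $\mathcal U$ of subsets of $[n]$ that contains all singletons and is closed under taking subsets. A schedule **respects** $\mathcal U$ if $S\setminus T\in\mathcal U$ at each of its states.

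For example, a budget may bound the number of active pieces, or their total cost under fixed nonnegative costs. For a subgraph $C$, define its **contact set** $L(C)=\{i:C\cap P_i\ne\emptyset\}$.

**Definition 5.** The **$\mathcal U$-profile** of a filtered graph $G$ consists of:

1. the Euler characteristics $\chi(P_1),\dots,\chi(P_n)$;
2. the multiset of the sets $L(v)$, over the vertices $v$ with $|L(v)|\ge2$;
3. for each $U\in\mathcal U$, the multiset $\Pi(U)$ of contact sets of the components of $G_U$.

> **Theorem 2.** Two graphs have the same diagram for every schedule respecting $\mathcal U$ if and only if they have the same $\mathcal U$-profile. If $\mathcal U\subsetneq\mathcal U'$ are budgets, the schedules respecting $\mathcal U'$ are strictly more expressive than those respecting $\mathcal U$.

Thus every tightening of the budget loses information, and the profile says exactly what remains. Removing the budget gives the following upper bounds.

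**Corollary 3.** *On graphs, the forward passes together determine all hourglass diagrams. On simple graphs, so does 2-WL, run with vertices and edges colored by $f$.*

On graphs, then, the advantage of contraction is that one diagram can do the work of many passes. Theorem 1 measures that advantage for FB-persistence.

## 5 Extension to Simplicial and Cellular Complexes

Two pieces of a graph can share only vertices. In dimension two they can share edges, and 2-cells can impose relations between cycles in different pieces. Our examples are clique complexes, so they apply to both simplicial and cellular networks.

### 5.1 Beyond All Passes and the WL Hierarchy

> **Theorem 4.** For every $k\ge1$, there are two graphs with $O(k)$ vertices and three vertex colors, whose clique complexes $X,X'$ are two-dimensional and satisfy the following under the vertex-color filtration.
>
> **(a)** The two colored graphs agree under $k$-WL.
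>
> **(b)** Every forward pass and every backward pass has the same diagram on $X$ and $X'$.
>
> **(c)** FB-persistence separates $X$ from $X'$.

Dimension two is the least possible, by Corollary 3. The size is optimal up to a constant factor, since $k$-WL identifies every graph with at most $k$ vertices.

The idea is to impose a single relation $y+z+\epsilon w=0$ on three cycles, where $\epsilon$ is a parity that $k$-WL cannot compute. A pass sees only that there is one relation. FB-persistence sees whether contracting $z$ kills $y$.

### 5.2 Three Rounds Are Necessary and Sufficient

> **Theorem 5.** On complexes of any dimension, the schedules with at most three rounds determine all hourglass diagrams. On two-dimensional clique complexes with vertex-color filtrations,
> $$\text{all passes}\ \prec\ \text{one round}\ \prec\ \text{at most two rounds}\ \prec\ \text{at most three rounds},$$
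> where $\prec$ means that the family on the right is strictly more expressive.

On graphs these four families are equivalent, by Corollary 3. Dimension two is therefore the first in which interleaving detects something that no $(\sigma,\tau)$-FB diagram detects.

## 6 Stability

To define function time for interleaved schedules, we put inclusions and contractions on one clock.

**Definition 6.** A **timed complex** $(X,f,h)$ is a nonempty complex with filtration functions $f\le h$. Writing $X^f_t$ and $X^h_t$ for their sublevel sets, we let $\operatorname{Dgm}_d(X,f,h)$ be the degree-$d$ diagram of $Y_t=X^f_t/X^h_t$, $t\in\mathbb R$. The **lifetime** of a cell $x$ is $h(x)-f(x)$.

If a schedule performs $i^+$ at time $s_i$ and $i^-$ at time $t_i$, we take $f(x)=\min\{s_i:x\in P_i\}$ and $h(x)=\min\{t_i:x\in P_i\}$. For positive $f$ and $g$, JRG's $(f,g)$-FB persistence in function time is the case $h=\max f+g$.

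Let $(X,f,h)$ and $(X',f',h')$ be timed subcomplexes of a common complex. With empty maxima equal to zero, put

$$\alpha=\max_{X\cap X'}|f-f'|,\qquad \gamma=\max\Big\{\max_{X\cap X'}|h-h'|,\ |\min h-\min h'|\Big\}.$$

Let $\lambda$ be the largest lifetime of a cell belonging to only one of $X,X'$. We use the standard bottleneck distance $d_B$, which allows matching to the diagonal.

> **Theorem 6.** For every $d\ge0$,
> $$d_B\big(\operatorname{Dgm}_d(X,f,h),\operatorname{Dgm}_d(X',f',h')\big)\le\max\{\alpha,\ \gamma+\lambda\}.\tag{1}$$
> For $X=X'$, the right side is $\max\{\|f-f'\|_\infty,\|h-h'\|_\infty\}$. In particular, the $(f,g)$-FB and $(f',g')$-FB diagrams of $X$ are at distance at most
> $$\max\big\{\|f-f'\|_\infty,\ \|g-g'\|_\infty+|\max f-\max f'|\big\}.\tag{2}$$
> In every degree, each of (1) and (2) is attained for all possible values of its three parameters.

JRG's Theorem 2 has the bound $2\|f-f'\|_\infty+\|g-g'\|_\infty+|\max f-\max f'|$. For $d>0$, (2) already follows from an intermediate step of their proof. Theorem 6 adds degree zero, interleaved schedules, different complexes, and optimality.

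## 7 Algorithm Design

JRG compute the deaths of cycles by reducing a cycle basis or a boundary matrix. On a timed graph $(G,f,h)$, maintaining one spanning tree is enough.

**Algorithm 1.**

1. Add a vertex $*$ and join it to each vertex $v$ by a *spoke* of weight $h(v)$. Give each edge $e$ of $G$ the weight $f(e)$. Start with the tree of all spokes.
2. Process the edges $e$ of $G$ in nondecreasing order of $h$. Add $e$ to the tree and discard a heaviest edge of the resulting cycle. If the discarded edge has weight $b$, record $(b,h(e))$.
3. Return the recorded pairs whose first entry is smaller than the second.

**Proposition 7.** *Algorithm 1 returns $\operatorname{Dgm}_1(G,f,h)$. If $G$ has $N$ vertices and edges in total, its diagrams in degrees 0 and 1 can be computed in $O(N\log N)$ time.*

Edge exchange in a dynamic tree is an established technique for extended and zigzag persistence on graphs (Zhang et al., 2022; Dey et al., 2023). We adapt it here to interleaved contractions.

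## 8 Conclusion

One FB diagram takes exactly $n$ passes to simulate on connected graphs. In dimension two, all passes together cannot simulate it, even with the help of any fixed WL test. Hourglass persistence is described on graphs by an explicit profile, reaches its full power in three rounds, and is stable in function time. We leave open whether $n$ or $n+1$ passes are needed on disconnected graphs. We have not tested whether the second and third rounds help in learning tasks.

# Appendix

## A Proofs for Section 3

### A.1 Rank Formulas on Graphs

Each edge of a graph lies in exactly one piece. This lets us express ranks through relative Betti numbers. We will also use the identity

$$b_1(S,T)=b_0(S,T)-\chi(G_S)+\chi(G_T).\tag{3}$$

**Lemma 8.** *For states of a graph with $S\subseteq S'$ and $T\subseteq T'$,*

$$r_1(S,T;S',T')=b_1(S,T)-b_1(S\cap T',T),\tag{4}$$

$$r_0(S,T;S',T')=b_0(S',T')-b_0(S',S\cup T')+\eta,\tag{5}$$

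*where $\eta=1$ if some component of $G_{S'}$ meets both $G_S$ and $G_{T'}$, and $\eta=0$ otherwise.*

*Proof.* The space $H_1(G_S,G_T)$ consists of the chains of edges with values in $S\setminus T$ whose boundary is supported in $G_T$. The map to $H_1(G_{S'},G_{T'})$ deletes the edges with values in $T'$. Its kernel consists of those chains that use only values in $(S\cap T')\setminus T$, so it is $H_1(G_{S\cap T'},G_T)$. This proves (4).

The rank $r_0$ counts the components of $G_{S'}/G_{T'}$ that $G_S$ reaches. Apart from the component of the contracted point, these are the components of $G_{S'}$ that miss $G_{T'}$ and meet $G_S$. There are $b_0(S',T')-b_0(S',S\cup T')$ of them. The component of the contracted point exists and is reached exactly when $\eta=1$. ∎

**Lemma 9.** *On a graph, the diagram of a pass is determined by the numbers $b_0(S,T)$ and $b_1(S)$, where $T\subseteq S$ range over its initial segments. The diagram of a forward pass also determines these numbers.*

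*Proof.* In a forward pass, Lemma 8 shows that the ranks from $G_T$ to $G_S$ are $b_1(T)$ in degree 1 and $b_0(S)-b_0(S,T)$ in degree 0. This gives both claims for forward passes.

In a backward pass, the ranks from $G/G_T$ to $G/G_S$ are $b_1([n],T)-b_1(S,T)$ and $b_0([n],S)+\mathbf 1[S\ne\emptyset]$. Now use (3) and $\chi(G_S)=b_0(S)-b_1(S)$. ∎

### A.2 Graphs That Differ in One Union

**Lemma 10.** *For each nonempty $I\subsetneq[n]$, there are two graphs with $n$ pieces, all of whose nonempty unions of pieces are connected, such that their numbers $b_1(S)$ differ exactly when $S=I$. A pass separates them only if $I$ is one of its initial segments.*

*Proof.* For $J\subsetneq[n]$, let $\Theta^J$ have vertices $o,v$ and edges $e_1,\dots,e_n$, with $f(e_j)=j$. The edge $e_j$ is a loop at $o$ if $j\in J$, and joins $o$ to $v$ otherwise. Give each vertex the least value of an incident edge. The $j$-th piece is then the closed edge $e_j$. For $S\ne\emptyset$, the union $\Theta^J_S$ is connected and has first Betti number

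$$|S|-1+\mathbf 1[S\subseteq J].$$

Form one graph by gluing at $o$ all $\Theta^J$ with $J\subseteq I$ and $|J|$ even. Form the other in the same way with $|J|$ odd. Each has $2^{|I|-1}$ summands, so their numbers $b_1(S)$ differ by

$$\sum_{S\subseteq J\subseteq I}(-1)^{|J|}=(-1)^{|I|}\,\mathbf 1[S=I].$$

In both graphs $b_0(S,T)=\mathbf 1[T=\emptyset\ne S]$. Lemma 9 gives the last claim. ∎

Subdivide each edge $e$ into three, and give all new cells the value $f(e)$. This leaves the pieces unchanged as spaces. We may therefore take these graphs to be simple, with vertex-color filtrations.

### A.3 Proof of Theorem 1

The ranks within the two halves of the FB schedule are those of forward and backward PH. Every other rank with nonempty source goes from a state $([1,j],\emptyset)$ to a state $([n],[i,n])$ with $j<n$. For all $i,j\in[n]$, (4) gives

$$r_1([1,j],\emptyset;[n],[i,n])=b_1([1,j])-b_1([i,j]).\tag{6}$$

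In particular, FB-persistence determines $b_1(I)$ for every interval $I$.

**(a)** On a connected graph, the corresponding ranks in degree 0 equal 1. Forward PH determines (6) when $i=1$ or $i>j$. The remaining cases with $j<n$ are equivalent to the listed numbers.

Now apply Lemma 10 to an interval $I\subseteq[2,n-1]$. It is an initial segment of neither half of the FB schedule. The two graphs therefore agree on all the listed data except $b_1(I)$.

**(b)** Let $\sigma_i$ be the forward pass with order $i,\dots,n,1,\dots,i-1$. It determines $b_1([i,j])$ for all $j\ge i$. By (a), forward PH, backward PH and $\sigma_2,\dots,\sigma_{n-1}$ suffice on connected graphs.

On arbitrary graphs, use $\sigma_1,\dots,\sigma_n$ and backward PH. Only the ranks in degree 0 between the two halves remain to be recovered. Put $A=[1,j]$ and $C=[i,n]$. Each of $A$, $C$ and $A\cup C$ is an initial segment of some $\sigma_\ell$. By Lemma 9, we know each term of

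$$b_0([n])-b_0([n],A)-b_0([n],C)+b_0([n],A\cup C).$$

This expression counts the components meeting both $G_A$ and $G_C$. Hence we know every term of (5).

**(c)** Apply Lemma 10 with $I=\{i\}$. It gives $G=\Theta^\emptyset$, which does not depend on $i$, and $G^i=\Theta^{\{i\}}$. FB-persistence separates them because $\{i\}$ is an interval. Any $n-1$ passes leave some index $i$ with which none of them starts.

**(d)** Build $G$ from vertices $o,v$ and internally disjoint paths $o\,p_j\,q_j\,v$ for $2\le j\le n$. For $2\le i\le n$, build $G^i$ in the same way, but replace the edge $q_iv$ by $q_io$. In each graph, attach leaves until $o,v$ have degree $n+2$ and $p_j,q_j$ have degree $n+j$.

These graphs are simple and connected, with degrees $1,n+2,\dots,2n$. The piece $P_1$ is the set of leaves. For $j\ge2$, the piece $P_j$ consists of the $j$-th path (a triangle in $G^j$) and the pendant edges at vertices of degree $n+j$. Each piece has equally many leaves in $G$ and $G^i$, because the change only moves one leaf from $o$ to $v$.

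Let $S^*=S\setminus\{1\}$, and suppose $S^*\ne\{i\}$. In both graphs, the union indexed by $S$ has the following components.

- If $S^*\ne\emptyset$, there is one component containing $o$ and $v$. It has first Betti number $|S^*|-1$ and meets every $P_j$ with $j\in S$.
- If $1\in S$, the leaves of the pieces $P_j$ with $j\notin S$ are isolated vertices. Among the pieces indexed by $S$, they meet only $P_1$.

Thus $b_1(S)$ and all $b_0(S,T)$ agree. By Lemma 9, a pass separates $G$ from $G^i$ only if its first index other than 1 is $i$. Any $n-2$ passes miss some $i\in[2,n]$. However, $b_1(\{i\})$ is 0 for $G$ and 1 for $G^i$, so FB-persistence separates them. ∎

## B Proofs for Section 4

*Proof of Theorem 2.* We first restate the profile in numerical terms.

Items 1 and 2 together are equivalent to the function $S\mapsto\chi(G_S)$. In one direction,

$$\chi(G_S)=\sum_{i\in S}\chi(P_i)-\sum_v\max\{|L(v)\cap S|-1,\,0\}.$$

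In the other direction, inclusion–exclusion recovers $\chi(\bigcap_{i\in A}P_i)$ from the Euler characteristics of the unions. For $|A|\ge2$, this is the number of vertices with $L(v)\supseteq A$. Möbius inversion then gives item 2.

Next, the components of $G_U\cup G_T$ that miss $G_T$ are exactly the components of $G_U$ that miss $G_T$. Hence, for all $U,T\subseteq[n]$,

$$b_0(U\cup T,T)=\#\{L\in\Pi(U):L\cap T=\emptyset\}.\tag{7}$$

By Möbius inversion, $\Pi(U)$ is equivalent to these numbers as $T$ varies.

*The diagrams determine the profile.* Every state $(S,T)$ with $S\setminus T\in\mathcal U$ lies on a schedule respecting $\mathcal U$. Indeed, include and immediately contract each index in $T$. Then include all of $S\setminus T$, contract it, and treat the remaining indices one at a time.

The diagrams thus give $b_0(S,T)$ and $b_1(S,T)$ for all these states. By (7), they give $\Pi(U)$ for each $U\in\mathcal U$. By (3), they give every difference $\chi(G_{T\cup\{i\}})-\chi(G_T)$, and hence every $\chi(G_S)$.

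*The profile determines the diagrams.* By (7) and (3), the profile gives $b_0$ and $b_1$ at every state with $S\setminus T\in\mathcal U$. Let $(S,T)$ and $(S',T')$ occur in this order in a schedule respecting $\mathcal U$. We have

$$(S\cap T')\setminus T\subseteq S\setminus T,\qquad S'\setminus(S\cup T')\subseteq S'\setminus T'.$$

Since $\mathcal U$ is closed under subsets, all Betti numbers in (4) and (5) are known.

It remains to find $\eta$. If $S\cap T'\ne\emptyset$, then $\eta=1$. Otherwise $S\subseteq U:=S'\setminus T'$. A shortest path in $G_{S'}$ from $G_S$ to $G_{T'}$ uses no edge of $G_{T'}$, so it lies in $G_U$. Therefore $\eta=1$ exactly when some member of $\Pi(U)$ meets both $S$ and $T'$.

*Strictness.* Choose $W\in\mathcal U'\setminus\mathcal U$, so that $|W|\ge2$. Let $C$ be a cycle with one edge of each value in $W$, and give each vertex the least value of an incident edge. Let $G$ and $G'$ be the trivial and the connected double covers of $C$, with values pulled back. Add to each an isolated vertex of value $i$ for every $i\notin W$.

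A vertex of either cover has the same contact set as its image, so items 1 and 2 agree. Each $U\in\mathcal U$ omits an element of $W$. Thus $C_U$ is a forest, over which both covers are trivial, and the multisets $\Pi(U)$ agree. However, $\Pi(W)$ has two members for $G$ and one for $G'$. ∎

*Proof of Corollary 3.* Any $T\subseteq S$ are initial segments of a common forward pass. By Lemma 9, the forward passes give all $b_0(S,T)$ and all $\chi(G_S)$. They therefore give the profile for the full budget, and Theorem 2 applies.

For 2-WL, we use counting logic with three variables. A vertex $x$ lies in $P_i$ if and only if $x$ or an incident edge has value $i$. So items 1 and 2 are given by counts of definable vertices and edges.

Let $E_U$ denote adjacency by an edge with value in $U$. Define $\pi_0(x,y)$ as $x=y$, and

$$\pi_{\ell+1}(x,y)=\pi_\ell(x,y)\vee\exists z\,\big(E_U(x,z)\wedge\pi_\ell(z,y)\big).$$

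With variables reused, these formulas need only three. For $\ell$ at least the order of the graph, $\pi_\ell$ expresses connectivity in $G_U$. Hence, for each $s$ and $L$, the logic can count the vertices of $G_U$ whose component has $s$ vertices and contact set $L$. Dividing by $s$ and summing over $s$ gives the multiplicity of $L$ in $\Pi(U)$. ∎

## C Proofs for Section 5

### C.1 Realizing a Cover by a Filtration

Schedules and passes make sense for any cover by subcomplexes. The next lemma turns the covers we need into filtrations.

**Lemma 11.** *Let $K$ be a simplicial complex of dimension at most two, covered by nonempty subcomplexes $Q_1,\dots,Q_n$, no two of which share a triangle. There is a clique complex $X$ of dimension at most two, with a vertex-color filtration having $n$ pieces, whose ranks $r_d$ all equal those of the cover.*

*Proof.* For each $i$ and each maximal simplex $\sigma$ of $Q_i$ of dimension at most one, attach a cone on $\sigma$ with a new apex. Call these cones the *fins* of $Q_i$. Let $P_i$ be $Q_i$ together with its fins. Put $X=\bigcup_iP_i$ and $f(x)=\min\{i:x\in P_i\}$.

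This is a filtration function, and $f^{-1}(i)\subseteq P_i$. Every maximal simplex of $P_i$ lies in no other $P_j$, so it has value $i$. Hence the $i$-th piece is $P_i$.

Each $X_S$ deformation retracts to $K_S=\bigcup_{i\in S}Q_i$. By the five lemma, the maps $K_S/K_T\to X_S/X_T$ are homology isomorphisms. They commute with the maps between states, so all ranks agree.

Finally, subdivide barycentrically and color the barycenter of $x$ by $f(x)$. The result is a clique complex whose vertex-color filtration has the same pieces, as spaces. ∎

### C.2 Proof of Theorem 4

**The base graph.** There is $c>0$ such that, for every large even $m$, some simple cubic graph $B$ on $m$ vertices has at least $c|W|$ edges leaving each vertex set $W$ with $|W|\le m/2$ (Bollobás, 1988). Such a graph is connected.

If all components of $B-Z$ have at most $m/2$ vertices, then $3|Z|\ge c(m-|Z|)$. We can therefore choose $m=O(k)$ so that, whenever $|Z|\le2k+2$, the graph $B-Z$ has a component with more than $m/2$ vertices. Call it the *large component*. Fix a vertex $u_0$ of $B$ and an order on the three edges at each vertex.

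**The complexes.** For $D\subseteq V(B)$, define $K^D$ as follows. Take vertices $o,v$ and two edges $p,q$ from $o$ to $v$, and write $w=pq^{-1}$. At $o$, attach loops $y,z$, and two loops $x_e^0,x_e^1$ for each $e\in E(B)$. Then attach discs of two kinds.

- For each $e\in E(B)$, attach one disc along $x_e^0x_e^1w$ and one along $x_e^1x_e^0w$.
- For each $u\in V(B)$, with edges $e_1,e_2,e_3$, and each $a\in\mathbb F_2^3$ with $a_1+a_2+a_3=\mathbf 1[u\in D]$, attach a disc along $x_{e_1}^{a_1}x_{e_2}^{a_2}x_{e_3}^{a_3}$. If $u=u_0$, append $yz$ to this word.

To triangulate, divide each 1-cell into three edges. For a disc with boundary walk $c_1,\dots,c_\ell$, take new vertices $s,s_1,\dots,s_\ell$. Use the triangles $c_ic_{i+1}s_i$, $c_{i+1}s_is_{i+1}$ and $s_is_{i+1}s$, with indices modulo $\ell$.

Cover $K^D$ by

$$Q_1=y\cup p,\qquad Q_2=K^D,\qquad Q_3=z\cup q.$$

Let $X^D$ be the complex given by Lemma 11, and let $A^D$ be its colored 1-skeleton. It has $O(m)$ vertices. Every 1-cell lies on a disc, so only $Q_1$ and $Q_3$ receive fins. We take $X=X^\emptyset$ and $X'=X^{\{u_0\}}$.

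**Homology.** The space $H_1(K^D)$ is generated by $y,z,w$ and the loops $x_e^a$, with one relation per disc. The discs of the first kind eliminate $x_e^1=x_e^0+w$. The four discs at $u$ then all give the relation

$$R_u=\sum_{e\ni u}x_e^0+\mathbf 1[u\in D]\,w+\mathbf 1[u=u_0]\,(y+z).$$

Since $B$ is connected, a nonempty sum of distinct $R_u$ is free of all $x_e^0$ only if it includes every $u$. That sum is $y+z+|D|w\ne0$. So the $R_u$ are independent, and

$$\ker\big(H_1(Q_1\cup Q_3)=\langle y,z,w\rangle\to H_1(K^D)\big)=\langle\,y+z+|D|w\,\rangle.\tag{8}$$

In particular, $\dim H_1(K^D)$ does not depend on $D$. Neither does the Euler characteristic, and hence neither does $\dim H_2(K^D)$.

**Proof of (b).** The nonempty unions of the cover are $Q_1$, $Q_3$, $Q_1\cup Q_3$ and $K^D$, and all are connected. The first three are graphs that do not depend on $D$. By (8), their maps to $H_1(K^D)$ have ranks $1$, $1$ and $2$. So no rank in a forward pass depends on $D$.

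In a backward pass, all spaces are connected, and the space is a point once $Q_2$ is contracted. Before that, the contracted part $Q$ is empty or one of the three graphs. Let $\iota:H_1(Q)\to H_1(K^D)$ be induced by inclusion. The exact sequence of the pair gives

$$H_1(K^D,Q)=\operatorname{coker}\iota,\qquad \dim H_2(K^D,Q)=\dim H_2(K^D)+\dim\ker\iota.$$

These dimensions do not depend on $D$. For two such parts $Q\subseteq Q'$, the induced map in degree 1 is surjective. The map in degree 2 is injective, because $H_2(Q',Q)=0$. So no rank in a backward pass depends on $D$.

**Proof of (c).** The FB schedule contains the map

$$H_1(Q_1)=\langle y\rangle\longrightarrow H_1(K^D,Q_3)=H_1(K^D)/\langle z\rangle.$$

By (8), it vanishes exactly when $y\in\langle z,\ y+z+|D|w\rangle$, that is, when $|D|$ is even. Its rank is 0 for $X$ and 1 for $X'$.

**Proof of (a).** We use the bijective game with $k+1$ pairs of pebbles. In each turn, Spoiler picks up a pair, and Duplicator names a bijection between the vertex sets. Spoiler then places the pair on a vertex and its image. The graphs agree under $k$-WL if and only if Duplicator can always keep the pebbled pairs a partial isomorphism (Hella, 1996; Cai et al., 1992). We follow the usual strategy of moving the parity defect away from the pebbles (see also Dawar and Richerby, 2007).

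Partition the vertices of $A^D$ into *blocks*, each with a *support* in $V(B)$.

- The block of $e\in E(B)$ contains the vertices in the open 1-cells $x_e^0,x_e^1$ and in the two open discs of $e$. Its support is the pair of ends of $e$.
- The block of $u\in V(B)$ contains the vertices in the four open discs of $u$. Its support is $\{u\}$.
- All other vertices form one block with empty support.

For $F\subseteq E(B)$, let $\partial F$ be the set of vertices of odd degree in $F$. Exchanging $x_e^0$ with $x_e^1$ for all $e\in F$ sends attaching words to attaching words. It induces an isomorphism of colored graphs

$$\phi_F:A^D\to A^{D\triangle\partial F}$$

that preserves blocks. Its action on a block depends only on those edges of $F$ that meet the support of the block.

Call $(F,r)$ a *frame* if $\partial F=\{r\}\triangle\{u_0\}$. The graphs $A^\emptyset$ and $A^{\{r\}}$ coincide after deleting the block of $r$. So for a frame, $\phi_F$ is an isomorphism between $A^\emptyset$ and $A^{\{u_0\}}$, each with that block deleted.

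Let $Z$ be the union of the supports of the pebbled blocks. Duplicator maintains a frame $(F,r)$ such that $r$ lies in the large component of $B-Z$ and $\phi_F$ matches all pebbled pairs. This ensures a partial isomorphism. Initially, $(\emptyset,u_0)$ works. Picking up a pair can only shrink $Z$, so it preserves the invariant.

To choose her bijection, Duplicator treats each block $\beta$ separately. Let $Z_\beta$ be the union of $Z$ and the support of $\beta$, so that $|Z_\beta|\le2k+2$. Choose $r_\beta$ in the large component of $B-Z_\beta$. This component lies inside the large component of $B-Z$, so a path in $B-Z$ joins $r$ to $r_\beta$. Let $F_\beta$ be the symmetric difference of $F$ and the edge set of this path.

Then $(F_\beta,r_\beta)$ is a frame. The path avoids $Z$, so $\phi_{F_\beta}$ agrees with $\phi_F$ on all pebbled blocks. Also, $\beta$ is not the block of $r_\beta$, so $\phi_{F_\beta}$ maps $\beta$ bijectively to the corresponding block of $A^{\{u_0\}}$.

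Duplicator plays the union of these bijections over all blocks. If Spoiler places the pair in $\beta$, the frame $(F_\beta,r_\beta)$ restores the invariant. ∎

### C.3 Proof of Theorem 5

Take states $(S,T)$ and $(S',T')$ with $S\subseteq S'$ and $T\subseteq T'$. Include $S$ and contract $T$. Then include $S'\setminus S$ and contract $T'\setminus T$. Finally, include and contract whatever remains. This schedule has at most three rounds and visits both states. So such schedules determine all ranks, and hence all diagrams.

Each family in the chain determines the one before it, since every pass is half of a one-round schedule. Theorem 4 shows that the first step is strict.

For the other two steps, let $K$ be the solid triangle $abc$, and put

$$Q_2=ab\cup bc,\qquad Q_3=ab\cup ac,\qquad Q_4=K.$$

We compare two covers. In the first, $Q_1$ consists of the two vertices $a,b$. In the second, it consists of $a,c$. Lemma 11 applies to both.

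*Claim.* The ranks of the two covers differ exactly at

$$r_1(\{1,i\},\{1\};\{1,2,3\},\{1,j\}),\qquad\{i,j\}=\{2,3\}.\tag{9}$$

For $S\ne\{1\}$, the subcomplex $K_S$ is the same in both covers, and it is connected if nonempty. Consider a map from $(S,T)$ to $(S',T')$. If $S=\emptyset$, all ranks vanish. If $S=\{1\}$, only $r_0$ is nonzero. It equals 2 when both states are $(\{1\},\emptyset)$, and 1 otherwise.

Now assume $S\not\subseteq\{1\}$, so that $r_0=1$. The space $H_2(K_S,K_T)$ is nonzero only if $K_S=K$ and $K_T=\partial K$. In that case both pairs are the same in the two covers, so $r_2$ agrees. For $r_1$, let $\rho$ be the rank of $H_1(K_S)\to H_1(K_{S'})$, which is the same in both covers. There are four cases.

1. *Neither $T$ nor $T'$ is $\{1\}$.* The two covers give the same map.
2. *$T=\emptyset$ and $T'=\{1\}$.* The map $H_1(K_{S'})\to H_1(K_{S'},Q_1)$ is injective, so $r_1=\rho$.
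3. *$T=T'=\{1\}$.* The natural exact sequence $0\to H_1(K_S)\to H_1(K_S,Q_1)\to\tilde H_0(Q_1)\to0$ gives $r_1=\rho+1$.
4. *$T=\{1\}\subsetneq T'$.* Here $K_{T'}$ is connected, so the target is the cokernel of $H_1(K_{T'})\to H_1(K_{S'})$. It vanishes unless $S'=\{1,2,3\}$ and $T'=\{1,j\}$ with $j\in\{2,3\}$.

In this last situation, the target is one-dimensional and records the coefficient of the edge outside $Q_j$. In both covers, the rank is 0 if $S=\{1,j\}$ and 1 if $S=\{1,2,3\}$.

If $S=\{1,i\}$, the source is generated by the path in $Q_i$ between the two points of $Q_1$. In the first cover this path is $ab\subseteq Q_j$, giving rank 0. In the second it ends at $c$ and uses the edge outside $Q_j$, giving rank 1. This proves the claim.

A schedule visiting both states in (9) contains the subsequence $1^+1^-j^+j^-4^+4^-$, so it has at least three rounds. The three-round schedule $1^+2^+1^-3^+3^-4^+4^-2^-$ does visit such a pair. This separates three rounds from two.

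Finally, delete $Q_4$ and the interior of the triangle. The claim still applies to the remaining states. A separating schedule now contains $1^+1^-j^+j^-$, so it has at least two rounds. The two-round schedule $1^+2^+1^-3^+3^-2^-$ separates the covers. ∎

## D Proofs for Section 6

*Proof of Theorem 6.* We use algebraic stability: pointwise finite-dimensional persistence modules that are $\varepsilon$-interleaved have diagrams at bottleneck distance at most $\varepsilon$ (Chazal et al., 2016). Put $\varepsilon=\max\{\alpha,\gamma+\lambda\}$, and write $*$ for the contracted point. Define $\psi_t:X^f_t\to Y'_{t+\varepsilon}$ on points by

$$\psi_t(p)=\begin{cases}[p]&\text{if }p\in X',\\ *&\text{if }p\notin X'.\end{cases}$$

The first case makes sense because $f'\le f+\alpha$ on common cells. For the second, let $M$ be the subcomplex generated by the cells of $X^f_t$ outside $X'$. These cells have $h\le t+\lambda$, and so do their faces. If $M\ne\emptyset$, then $\min h'\le\min h+\gamma\le t+\varepsilon$. So the point $*$ exists in $Y'_{t+\varepsilon}$.

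Cells of $M\cap X'$ have $h'\le t+\lambda+\gamma\le t+\varepsilon$, so $\psi_t$ is constant on $M$. It is thus continuous on the two closed sets $M$ and $X^f_t\cap X'$, which cover its domain. A cell with $h\le t$ either lies in $M$ or has $h'\le t+\varepsilon$. Hence $\psi_t$ sends $X^h_t$ to $*$ and descends to $Y_t$.

Define $\psi'_t$ symmetrically. The pointwise formulas commute with the maps $Y_s\to Y_t$ and $Y'_s\to Y'_t$. If $p\in X'$, the composite $\psi'_{t+\varepsilon}\psi_t$ sends $[p]$ to $[p]$. If $p\notin X'$, it sends $[p]$ to $*$. This equals $[p]$ in $Y_{t+2\varepsilon}$, because the cell of $p$ has $h\le t+\lambda$.

So the composite is the natural map $Y_t\to Y_{t+2\varepsilon}$, and the same holds with the roles exchanged. Applying $H_d$ gives an $\varepsilon$-interleaving and proves (1).

If $X=X'$, then $\lambda=0$ and $\gamma=\|h-h'\|_\infty$. Substituting $h=\max f+g$ and $h'=\max f'+g'$ gives (2).

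*Equality in (1).* Let $X$ be a $(d+1)$-simplex and $X'$ its boundary, and let $c$ be large. On the boundary, set $f=0$, $f'=\alpha$, $h=c$ and $h'=c+\gamma$. On the top cell, set $f=c-\lambda$ and $h=c$. The only finite points in degree $d$ are $(0,c-\lambda)$ and $(\alpha,c+\gamma)$, respectively.

*Equality in (2).* We prescribe $\|f-f'\|_\infty=\alpha$, $\|g-g'\|_\infty=\delta$ and $|\max f-\max f'|=\mu$, where necessarily $\mu\le\alpha$. Let $X$ be a $d$-sphere with a pendant edge. On the sphere, set $f=1$ and $f'=1+\alpha$. On the edge and its free end, set $f=a$ and $f'=a+\mu$, where $a=1+\alpha$. Let $g=c$ and $g'=c+\delta$ be constant. The only finite points in degree $d$ are $(1,a+c)$ and $(1+\alpha,a+c+\mu+\delta)$, respectively.

In both examples, for large $c$ an optimal matching pairs the two finite points, at exactly the stated cost. When $d=0$, each diagram also has one infinite point, and matching these costs $\alpha$. ∎

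## E Proofs for Section 7

*Proof of Proposition 7.* For $s\le t\le\infty$, let $\Gamma(s,t)$ be the graph on $V(G)\cup\{*\}$ consisting of the spokes of weight at most $s$ and the edges with $f(e)\le s$ and $h(e)\le t$. Let $Z(s,t)$ be its cycle space. Forgetting the spokes identifies $Z(s,t)$ with the chains on these edges whose boundary is supported in $G^h_s$.

Deleting the edges with $h\le s$ maps $Z(s,\infty)$ onto $H_1(Y_s)$. The composite with $H_1(Y_s)\to H_1(Y_t)$ deletes the edges with $h\le t$, so its kernel is $Z(s,t)$. Therefore

$$\operatorname{rank}\big(H_1(Y_s)\to H_1(Y_t)\big)=\dim Z(s,\infty)-\dim Z(s,t).\tag{10}$$

Once the edges with $h\le t$ have been processed, the current tree is a minimum spanning tree of those edges together with all spokes. Its edges of weight at most $s$ thus form a spanning forest of $\Gamma(s,t)$. So $\dim Z(s,t)$ is the number of edges of weight at most $s$ discarded so far.

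By (10), the rank equals the number of recorded pairs $(b,b')$ with $b\le s$ and $b'>t$. This holds for all $s\le t$, so the returned pairs form the diagram in degree 1.

Each edge requires one path-maximum query and at most one cut and one link. A loop is discarded immediately. Dynamic trees perform each of these operations in $O(\log N)$ amortized time (Sleator and Tarjan, 1983).

For degree 0, choose a vertex $v_0$ minimizing $h$. Add to $G$ an edge $v_0v$ of value $h(v)$ for each $v\ne v_0$, and keep the values $f$ elsewhere. The components of the resulting sublevel graph at time $t$ correspond naturally to those of $Y_t$. Sorting and union–find compute its diagram in $O(N\log N)$ time. ∎
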